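# Finite-Sample Inference at Every Confidence Level for Recursive Conditional Cumulative Distribution Function Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Slama, Slaoui and Fathallah gave the asymptotic bias, variance and normality of a stochastic approximation estimator of a conditional cumulative distribution function (CCDF), at one value of the response. For the same estimator at a fixed covariate value, we prove bias–variance inequalities that hold for every sample size, stepsize, bandwidth and design, uniformly in the response. For a real response and a nonnegative kernel, the one-sided error exceeds an explicit bias term by $t$ times the Euclidean norm of the weights with probability at most $e^{-2t^2}$, for every $t\ge0$. This tail is asymptotically attained for each $t$. The main tool is an extension of the one-sided Dvoretzky–Kiefer–Wolfowitz–Massart inequality to arbitrary nonnegative weights, all levels and nonincreasing linear boundaries. For a response in $\mathbb R^q$ and any kernel, the normalized error centred at its conditional mean has tail at most $C_q(1+t)^{2(q-1)}e^{-2t^2}$, and this order is optimal. For nonnegative kernels and under standard regularity conditions, the bias and variance formulas then follow from an expansion valid in every $L^p$.

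**Keywords** conditional cumulative distribution function, stochastic approximation algorithm, weighted empirical process, Dvoretzky–Kiefer–Wolfowitz inequality

**AMS 2010 subject classifications** 62G20, 62G15, 62L20, 60E15.

## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R^q$. We wish to estimate, at a fixed point $x$, the CCDF
$$\pi(y|x)=\mathbb P[Y\le y\,|\,X=x],\qquad y\in\mathbb R^q .$$
Conditional quantiles, prediction regions and survival curves involve many values of $y$ at once, so it is the uniform error in $y$ that matters.

Local averaging estimators of $\pi$ were studied by Stute [20] and by Hall, Wolff and Yao [9]. Uniform rates and asymptotic bands can be found in [7, 8]. When the data form a stream, one prefers an estimator that can be updated. Slama, Slaoui and Fathallah [19] built such an estimator $\pi_n$ by the method of [14]. Their main theorem gives its leading bias and variance at one $y$, for regularly varying stepsizes and bandwidths, and their second theorem gives pointwise normality. Merai [13] recently proved pointwise normality for a recursive double-kernel family. These results give no guarantee at a given sample size.

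Given the covariates, $\pi_n$ is an empirical distribution function with unequal weights and non-identical laws. For equal weights and a common law on the line, the inequality of [6] holds with the constants of Massart [12], and Reeve [17] proved its one-sided form at every level. Bretagnolle [4] allows non-identical laws, still with equal weights, at the cost of a factor $e$; see also [15]. With unequal weights, the bounds we know have a prefactor that grows with $n$ [18], lose the exponent through symmetrization [11], or contain an unspecified additive constant [16]. For unweighted, identically distributed samples in $\mathbb R^q$, the closest results are those of Adler and Brown [1] and Talagrand [22].

We show that nonnegative weights cost nothing (Proposition 2). Because this holds at every level, it can be applied to a random subsample with a random threshold. Non-identical laws then cost only a bias term, and the tail is unchanged (Proposition 3). Signed weights, arbitrary laws and multivariate responses are covered up to a constant depending on $q$ (Proposition 4). These inequalities give Theorem 1, a finite-sample and uniform counterpart of the main theorem of [19]. Theorem 2 draws the asymptotic consequences.

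Section 2 presents the estimator and the assumptions. Section 3 contains the main results and their proofs. Section 4 treats the non-recursive estimator, and Section 5 concludes.

## 2. Preliminaries

Fix $x\in\mathbb R^d$, a regular version of the conditional law, a measurable kernel $\mathbf K$, stepsizes $\gamma_n\in(0,1]$ and bandwidths $h_n>0$. Put $\mathcal W_n=h_n^{-d}\mathbf K((x-X_n)/h_n)$. Starting from zero, the algorithm of [19] computes
$$a_n(y)=(1-\gamma_n)a_{n-1}(y)+\gamma_n\mathcal W_n\mathbb 1_{\{Y_n\le y\}},\qquad f_n=(1-\gamma_n)f_{n-1}+\gamma_n\mathcal W_n .$$
It returns $\pi_n(y|x)=a_n(y)/f_n$, or $0$ if $f_n=0$. We add one scalar recursion,
$$S_0=0,\qquad S_n=(1-\gamma_n)^2S_{n-1}+\gamma_n^2\mathcal W_n^2 .$$

We use the following notation.

* $\Pi_{k,n}=\prod_{j=k+1}^n(1-\gamma_j)$, $\;V_k=\Pi_{k,n}\gamma_k\mathcal W_k$ and $p_k=V_k/f_n$. Thus $\pi_n(y|x)=\sum_{k\le n}p_k\mathbb 1_{\{Y_k\le y\}}$.
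* $v_n=\sum_kp_k^2=S_n/f_n^2$.
* $G_n(y)=v_n^{-1/2}\sum_kp_k\big(\mathbb 1_{\{Y_k\le y\}}-\pi(y|X_k)\big)$, with $G_n=0$ if $f_n=0$.
* $\|\cdot\|$ is the supremum over $y\in\mathbb R^q$, $\|\cdot\|_p$ is the $L^p$ norm, and $\mathcal Y\subset\mathbb R^q$ is a fixed nonempty set.
* $\delta(z)$ is the total variation distance between the laws $\pi(\cdot|z)$ and $\pi(\cdot|x)$, and $\delta_n=\sum_kp_k^2\delta(X_k)/v_n$.
* $R(\mathbf K)=\int\mathbf K^2$ and $\xi=\lim(n\gamma_n)^{-1}$.

**Definition 1.** A positive sequence $(u_n)$ belongs to $\mathcal{GS}(u^*)$ if $n(1-u_{n-1}/u_n)\to u^*$.

**Lemma 1** ([14]). Let $(\gamma_n)$ be as in $(A_2)$ below, let $(u_n)\in\mathcal{GS}(u^*)$, and let $m>\max\{0,u^*\xi\}$. If $c_k\to c$, then
$$u_n\sum_{k\le n}\Pi_{k,n}^m\frac{\gamma_kc_k}{u_k}\longrightarrow\frac{c}{m-u^*\xi}.$$

**Assumptions:**

$(A_1)$ $\mathbf K$ is a bounded probability density with mean zero and finite second moments.

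$(A_2)$ $(\gamma_n)\in\mathcal{GS}(-\alpha)$ with $\alpha\in(\frac12,1]$, $(h_n)\in\mathcal{GS}(-a)$ with $0<a<\alpha/d$, and $\lim n\gamma_n\in(\min\{2a,\frac{\alpha-ad}2\},\infty]$.

$(A_3)$ $X$ has a bounded density $f_X$ with $f_X(x)>0$. The functions $f_X$ and $\pi(y|\cdot)f_X$, $y\in\mathcal Y$, are twice differentiable. Their second derivatives are uniformly bounded and equicontinuous at $x$.

$(A_4)$ $\delta(z)\to0$ as $z\to x$.

**Discussion of the assumptions:** Theorem 1 uses none of them. When $\mathcal Y$ is a single point, they follow from the assumptions of [19, Theorem 1] together with $\mathbf K\ge0$, $f_X(x)>0$ and $a<\alpha/d$. In particular, $(A_4)$ then follows from Scheffé's lemma.

We also need three known facts.

**Proposition 1.**

1. (Ballot theorem [21].) Let $R_i$ be finitely many independent uniform variables on $[0,r]$, and let $w_i\ge0$ have sum $r-\beta<r$. The path $u\mapsto u-\sum w_i\mathbb 1_{\{R_i\le u\}}$ stays below $\beta$ on $[0,r)$ with probability $\beta/r$.
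2. (Kearns–Saul inequality [10, 3].) If $\chi$ is Bernoulli$(p)$ and $b=1-2p$, then for all real $u$,
$$\log\mathbb Ee^{u(\chi-p)}\le\frac{u^2}8\,\frac b{\operatorname{artanh}b}\le\frac{u^2}8\Big(1-\frac{b^2}3\Big).$$
3. (Entropy bound [23] and bounded differences.) For fixed $y_i\in\mathbb R^q$, real $c_i$ and independent random signs $\epsilon_i$, let $D=\sup_y|\sum\epsilon_ic_i\mathbb 1_{\{y_i\le y\}}|$. Then $\mathbb Ee^{uD}\le C_q\exp(u^2\sum c_i^2)$ for $u\ge0$. Hence $\|D\|_p\le C_{p,q}(\sum c_i^2)^{1/2}$.

## 3. Main results

We first prove the inequalities for deterministic weights. The auxiliary letters of Sections 3.1 and 3.2 are local to them.

### 3.1. Weighted empirical distribution functions on the line

Let $w_1,\dots,w_n>0$ and put $W=\sum w_i$, $V=\sum w_i^2$ and $w_A=\sum_{i\in A}w_i$. For independent uniform variables $U_i$ on $[0,1]$ and $\lambda,\beta>0$, let
$$P(\lambda,\beta)=\mathbb P\Big[\exists u\in[0,1]:\ \sum_iw_i(\mathbb 1_{\{U_i\le u\}}-u)>\lambda(1-u)+\beta u\Big].$$
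This probability is zero when $\lambda\ge W$. Otherwise it is the Laplace transform of the passage time of a *monotone* process, as the next lemma shows. The identity was suggested by the link between such bridges and the birthday problem with unequal probabilities [5, 2]. Formula (1) is the classical ballot computation [21].

**Lemma 2.** Let $0<\lambda<W$ and let $E_i$ be independent standard exponential variables. Let $T$ be the unique solution of $\sum_i(w_i-E_i/T)_+=\lambda$. Then $P(\lambda,\beta)=\mathbb Ee^{-\beta T}$.

*Proof.* By scaling, assume $W+\beta-\lambda=1$, and put $b_A=w_A-\lambda$. After the change $r=1-u$, the event says that $r-\sum w_i\mathbb 1_{\{1-U_i\le r\}}$ exceeds $\beta$ before time $1$. If $A$ is the set of indices that have not yet jumped at the first passage, that passage occurs at time $1-b_A$. The ballot theorem gives
$$P(\lambda,\beta)=\beta\sum_{A:\,b_A>0}b_A^{|A|}(1-b_A)^{n-|A|-1}.\tag{1}$$

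Now let $b_S>0$ and $E_S=\sum_{i\in S}E_i$. The set $\{i:E_i<w_iT\}$ equals $S$ exactly when $E_i/E_S<w_i/b_S$ for $i\in S$ and $E_j\ge w_jE_S/b_S$ for $j\notin S$. In that case $T=E_S/b_S$. The vector $(E_i/E_S)_{i\in S}$ is uniform on the simplex and independent of $E_S$. By inclusion–exclusion, this event contributes
$$\mathbb E\big[e^{-(1-b_S)E_S/b_S}\big]\sum_{A\subset S,\ b_A>0}(-1)^{|S\setminus A|}\Big(\frac{b_A}{b_S}\Big)^{|S|-1}$$
to $\mathbb Ee^{-\beta T}$. The first factor equals $b_S^{|S|}$. Summing over $S=A\cup C$ for fixed $A$ gives
$$b_A^{|A|-1}\sum_{C\subset A^c}(-b_A)^{|C|}(b_A+w_C)=b_A^{|A|}(1-b_A)^{n-|A|-1}(1-b_A-w_{A^c}).$$
The last factor is $\beta$, so we recover (1). $\square$

We shall bound $\mathbb Ee^{-\lambda T}$ by an exponential change of measure that varies in time. The next lemma allows us to choose it. For $s,z\ge0$ put
$$\vartheta=1+s,\qquad g=\frac{e^{\vartheta z}-1-\vartheta z}{\vartheta^2}=\int_0^z(z-u)e^{\vartheta u}du,\qquad\ell=\partial_sg .$$
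The map $z\mapsto\omega=z+sg$ is an increasing bijection of $[0,\infty)$. We can therefore define functions of $(s,\omega)$ by
$$\sigma=g,\qquad\Gamma=\frac{z^2}2+s\ell .$$
With subscripts denoting partial derivatives in $(s,\omega)$, let
$$A=-\Gamma_s,\qquad B=\omega\Gamma_\omega-\Gamma,\qquad P_1=(1+s)\Gamma-s\omega\sigma_\omega,\qquad P_2=2\sigma+s\sigma_s-2\Gamma .$$

**Lemma 3.** For $s\ge0$ and $\omega>0$, we have $A\ge0$ and $B>0$. The ratio $\Gamma/\omega$ increases from $0$ to $\infty$ with $\omega$. Moreover, for all $r\ge0$,
$$rP_1-P_2\ge\Big(1-s-\frac{sr}2\Big)(rB-A).\tag{2}$$

*Proof.* Put $\zeta=\vartheta z$, $N=\partial_zg=z+\vartheta g$, $J=1+sN$, $g_1=\int_0^zg$ and $\varphi=\ell-g_1$. Then
$$\vartheta^3g_1=\sum_{k\ge3}\frac{\zeta^k}{k!},\qquad\hat\ell:=\vartheta^3\ell=\sum_{k\ge3}(k-2)\frac{\zeta^k}{k!},\qquad\hat\varphi:=\vartheta^3\varphi=\sum_{k\ge3}(k-3)\frac{\zeta^k}{k!}.$$
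These series give the identities
$$\ell=zg-2g_1,\qquad\vartheta g_1=g-\frac{z^2}2,\qquad\vartheta\ell=zN-2g,\qquad\partial_s\ell=z\ell-\frac{2\varphi}\vartheta,$$
and the inequalities
$$\frac{zg}3\le\ell\le\frac{z^2N}6,\qquad\varphi\le\zeta g_1,\qquad3g\le z(N+z).\tag{3}$$
Also $g^2=2\int_0^zgN\le2g_1N$. Implicit differentiation gives
$$\sigma_\omega=\frac NJ,\qquad\sigma_s=\frac{\ell-Ng}J,\qquad\Gamma_\omega=z-\frac{sg}J,\qquad A=2g_1+\frac{2s\varphi}\vartheta-\frac{sg(g+s\ell)}J .$$

*Signs.* By (3),
$$\vartheta JA=2(g_1+s\ell)+s(2g_1N-g^2)+s^2\big(\ell(N+z)-g^2\big)\ge0,$$
$$JB=\frac{z^2}2+s\Big(\frac{z^2N}2-\ell\Big)+s^2(2g_1N-g^2)\ge\frac{z^2}3J.\tag{4}$$
Hence $\Gamma/\omega$ is increasing. Its limits follow from $z\omega/3\le\Gamma\le z\omega$.

*Reduction to a discriminant.* Using $N-(1-s)g=zJ-s\vartheta\ell$, we find
$$(1-s)B-P_1=s\Big(g_1-\varphi-\frac{s\vartheta\omega\ell}J\Big),$$
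$$(1-s)A-P_2=sH,\qquad H:=\frac{4\varphi}\vartheta+\frac{s\ell(N-2g)}J .$$
The difference of the two sides of (2) is therefore $s(H-rZ+r^2B/2)$, where
$$Z=g_1-\varphi-\frac{s\vartheta\omega\ell}J+\frac A2 .$$
It suffices to show $Z_+^2\le2BH$. By (4), this follows from
$$Z\le\frac{z^3}3\Big(1+\frac\zeta8\Big),\qquad H\ge\frac{z^4}6\Big(1+\frac\zeta8\Big)^2.\tag{5}$$

*The bound on $Z$.* Since $J\le1+\vartheta\omega$, (3) gives $\vartheta\omega/J\ge\zeta/(1+\zeta)\ge\varphi/\ell$. As $A/2\le g_1+s\varphi$, we get
$$Z\le2g_1-\varphi=\vartheta^{-3}\sum_{k\ge3}(5-k)\frac{\zeta^k}{k!}\le\frac{z^3}3\Big(1+\frac\zeta8\Big).$$

*The bound on $H$.* We have $s/J\le1/N$, $\;2g/N-1=(1-s-2z/N)/\vartheta$ and $z/N=\zeta/(e^\zeta-1)$. Thus
$$\vartheta^4H\ge4\hat\varphi-\hat\ell\Big(1-\frac{2\zeta}{e^\zeta-1}\Big)_+ .$$
Let $\Theta=4\hat\varphi-\zeta^4(1+\zeta/8)^2/6$. Comparing coefficients shows that
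$$\Theta\ge0,\qquad\Theta-\hat\ell\ge-\frac{\zeta^3}6-\frac{\zeta^4}{12}+\frac{\zeta^6}{120}.$$
Furthermore,
$$\frac{\hat\ell}{e^\zeta-1}=\zeta\coth\frac\zeta2-2=\sum_{j\ge1}\frac{4\zeta^2}{\zeta^2+4\pi^2j^2}\ge\frac{\zeta^2}6-\frac{\zeta^4}{360}.$$
Consequently,
$$\Theta-\hat\ell\Big(1-\frac{2\zeta}{e^\zeta-1}\Big)\ge\frac{\zeta^3}{360}\big[3\zeta(\zeta-2)^2+10\zeta^2-42\zeta+60\big]\ge0,$$
because $42^2<2400$. Together with $\Theta\ge0$, this proves (5). $\square$

**Proposition 2.** For all nonnegative weights with $V>0$ and all $0<\beta\le\lambda$,
$$P(\lambda,\beta)\le\exp(-2\lambda\beta/V).$$
In particular, for every $t\ge0$,
$$\mathbb P\Big[\sup_{0\le u\le1}\sum_iw_i(\mathbb 1_{\{U_i\le u\}}-u)>t\sqrt V\Big]\le e^{-2t^2}.\tag{6}$$

*Proof.* Discard zero weights and assume $\lambda<W$. By Lemma 2 and Jensen's inequality, it is enough to prove $\mathbb Ee^{-\lambda T}\le e^{-2\lambda^2/V}$.

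*Step 1: a deterministic time change.* By Lemma 3 and the implicit function theorem, the equation
$$\sum_i\Gamma\big(s,w_i\mu(s)\big)=\lambda\mu(s)\tag{7}$$
defines a positive $C^1$ function $\mu$ on $[0,\infty)$. Since $\Gamma(0,\omega)=\omega^2/2$, we have $\mu(0)=2\lambda/V$.

A superscript $i$ will denote evaluation at $(s,w_i\mu(s))$. Put $r=\mu'/\mu$. Differentiating (7) gives $\sum_i(rB^i-A^i)=0$. Hence $r\ge0$, and (2) yields $\sum_i(rP_1^i-P_2^i)\ge0$.

Let $\tau(s)=\int_0^s\mu$, which increases to infinity, and let $\Psi(s)=\int_0^s\sum_i\sigma^i$. By (7),
$$\frac d{ds}\Big\{\lambda\big[s(1+s)\mu-\tau\big]-s^2\sum_i\sigma^i\Big\}=s\sum_i(rP_1^i-P_2^i)\ge0 .$$
The expression in braces vanishes at $0$. Therefore $\Psi'\le\lambda(\tau+\tau/s)'$, and integration gives
$$\Psi(s)\le\lambda\tau(s)+\frac{\lambda\tau(s)}s-\frac{2\lambda^2}V.\tag{8}$$

*Step 2: a stopped exponential.* Put $Z_i(s)=(w_i\tau(s)-E_i)_+/s$ and $s^*=\tau^{-1}(T)$. The sum $\sum(w_i-E_i/t)_+$ is monotone in $t$, so
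$$\{s<s^*\}=\Big\{\sum_iZ_i(s)<\lambda\tau(s)/s\Big\}.\tag{9}$$

Fix $s>0$. The variable $Z_i(s)$ has an atom of mass $e^{-w_i\tau}$ at $0$, where $Z_i'=0$ almost surely. On $(0,w_i\tau/s)$ it has density $se^{-w_i\tau+su}$, and there $Z_i'=(w_i\mu-Z_i)/s$. Let $c>0$ and $c'=\min\{c,w_i\tau/s\}$. Since $w_i\mu-s\sigma^i=z^i$,
$$\mathbb E\big[(Z_i'-\sigma^i)e^{Z_i};\,Z_i<c\big]=e^{-w_i\tau}\Big[\int_0^{c'}(z^i-u)e^{\vartheta u}du-\sigma^i\Big]\le0.\tag{10}$$
The inequality holds because the integral is largest when its upper limit is $z^i$, where it equals $\sigma^i$.

Let $M(s)=\exp(\sum_iZ_i(s)-\Psi(s))$, with $M(0)=1$. This process is absolutely continuous and bounded on compact intervals. On such intervals $\mathbb E|Z_i'(s)|$ is also bounded. By Fubini's theorem,
$$\mathbb EM(s_0\wedge s^*)=1+\int_0^{s_0}\sum_i\mathbb E\big[(Z_i'-\sigma^i)M(s);\,s<s^*\big]ds .$$
Given $(E_j)_{j\ne i}$, the event (9) has the form $\{Z_i(s)<c\}$. By (10), every term is nonpositive. Fatou's lemma then gives $\mathbb EM(s^*)\le1$.

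Finally $\sum_iZ_i(s^*)=\lambda T/s^*$, so (8) gives $M(s^*)\ge\exp(2\lambda^2/V-\lambda T)$. $\square$

**Remark 1.** The bound is the exact crossing probability of $\sqrt V$ times a Brownian bridge. Neither restriction can simply be dropped. For $n=1$ and $w_1=1>\lambda$, we have $P(\lambda,\beta)=(1-\lambda)/(1-\lambda+\beta)$, which exceeds the bound for large $\beta$. For the weights $(1,-1)$, the supremum in (6) equals $1$ with probability $1/2>e^{-1}$.

We now allow non-identical laws.

**Proposition 3.** Let $Y_i$ be independent real variables with distribution functions $F_i$, and let $w_i\ge0$ with $V>0$. Let $F$ be a distribution function, and let $\eta_i\in[0,1]$ satisfy $F_i\le F+\eta_i(1-F)$ on $\mathcal Y$. Then, for all $t\ge0$,
$$\mathbb P\Big[\sup_{y\in\mathcal Y}\sum_iw_i\big(\mathbb 1_{\{Y_i\le y\}}-F(y)\big)>t\sqrt V+2\sum_iw_i\eta_i\Big]\le e^{-2t^2}.$$
The same bound holds for the opposite deviation if instead $F_i\ge(1-\eta_i)F$ on $\mathcal Y$.

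*Proof.* Write $Y_i=F_i^{-1}(U_i)$ and $C=\{i:U_i\le\eta_i\}$. Given $C$, the variables $U_i'=(U_i-\eta_i)/(1-\eta_i)$, $i\notin C$, are independent and uniform. They satisfy $\mathbb 1_{\{Y_i\le y\}}\le\mathbb 1_{\{U_i'\le F(y)\}}$ on $\mathcal Y$. The supremum is therefore at most $w_C+D$, where
$$D=\sup_u\sum_{i\notin C}w_i(\mathbb 1_{\{U_i'\le u\}}-u).$$
Since (6) holds at every level, for every real $c$ and every $\theta\ge0$ we have
$$\mathbb P[D>c\,|\,C]\le\exp\Big(-\theta c+\frac{\theta^2}8\sum_{i\notin C}w_i^2\Big).$$
Take $\theta=4t/\sqrt V$, put $u_i=\theta w_i$, and average over $C$. The probability in the statement is at most
$$e^{-2t^2}\prod_ie^{-2\eta_iu_i}\Big(1+\eta_i\big(e^{u_i-u_i^2/8}-1\big)\Big).$$
Each factor is at most $1$, because $\log(1+2u)-u+u^2/8\ge0$ for $u\ge0$. To see this, note that the function vanishes at $0$ and that its derivative has the sign of $2u^2-7u+4$. Its only interior local minimum is at $(7+\sqrt{17})/4$, where it exceeds $1.88-1.82>0$.

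For the opposite deviation, replace $U_i$ by $1-U_i$. $\square$

### 3.2. Signed weights and multivariate responses

The next proof follows the strategy of Talagrand [22] for unweighted, identically distributed samples. The class is cut into small pieces, and a factor $1/t$ is gained on each.

**Proposition 4.** Let $Y_i\in\mathbb R^q$ be independent with arbitrary laws $P_i$, and let $w_i$ be real with $\sum w_i^2=1$. Then, for all $t\ge0$,
$$\mathbb P\Big[\sup_y\Big|\sum_iw_i\big(\mathbb 1_{\{Y_i\le y\}}-\mathbb P[Y_i\le y]\big)\Big|>t\Big]\le C_q(1+t)^{2(q-1)}e^{-2t^2}.$$

*Proof.* The constants $c,C>0$ depend only on $q$. We may assume $t^2\ge32q$ and, by changing signs, treat only the upper deviation. Let $\bar P=\sum w_i^2P_i$. After a randomized probability integral transform of each coordinate, $\bar P$ has uniform marginals on $[0,1]^q$. Put $m=\lceil t^2\rceil$ and $\theta=4t$.

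*Step 1: brackets.* Divide the last $q-1$ coordinates into cubes of side $1/m$. For a cube with lower corner $z$, cut the first coordinate at points where $u\mapsto\bar P([0,u]\times[0,z])$ reaches the multiples of $1/m$. Every lower orthant $O$ then lies in a bracket $B\subset O\subset B\cup\Delta$ with
$$B\cap\Delta=\emptyset,\qquad\bar P(\Delta)\le q/m,\qquad\bar P(B)=j/m .$$
There are at most $m^{q-1}$ brackets for each $j\in\{0,\dots,m\}$. We show that the deviation exceeds $t$ within one bracket with probability at most
$$Ct^{-1}\exp\big(-2t^2-t^2(1-2j/m)^2/3\big).\tag{11}$$
This suffices, since $\sum_j\exp(-t^2(1-2j/m)^2/3)\le Ct$.

*Step 2: change of measure.* Put $I=\{i:\theta|w_i|\le16\}$ and $b_i=1-2P_i(B)$. By Jensen's inequality,
$$\kappa:=\sum_{i\notin I}w_i^2+\sum_{i\in I}w_i^2b_i^2\ge(1-2j/m)^2 .$$
Define
$$Z=\sum_{i\in I}w_i\big(\mathbb 1_B(Y_i)-P_i(B)\big),\qquad R=\sup_O\Big|\sum_{i\in I}w_i\big(\mathbb 1_{O\cap\Delta}(Y_i)-P_i(O\cap\Delta)\big)\Big| .$$
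A deviation above $t$ implies $Z+R>t':=t-\sum_{i\notin I}|w_i|$, and we have $\theta(t-t')\le t^2\sum_{i\notin I}w_i^2$.

Let $\mathbb P^\theta$ have density proportional to $e^{\theta Z}$. Under it the $Y_i$ remain independent, and for $i\in I$ their densities relative to $P_i$ lie between $e^{-\theta|w_i|}$ and $e^{\theta|w_i|}$. Let $\mathcal G$ record which $Y_i$, $i\in I$, fall in $\Delta$, together with their values. Then $R$ is $\mathcal G$-measurable. Put
$$Q=\sup_u\mathbb P^\theta[u<Z\le u+1/\theta\,|\,\mathcal G].$$
Split $\{Z>t'-R\}$ into intervals of length $1/\theta$ and apply Proposition 1(2). This gives
$$\mathbb P[Z+R>t']\le2\exp\big(-2t^2-\tfrac23t^2\kappa\big)\,\mathbb E^\theta[e^{\theta R}Q].\tag{12}$$

*Step 3: the oscillation.* Recentring under $\mathbb P^\theta$ changes $\theta R$ by at most $C\theta^2\bar P(\Delta)\le C$. Let $V_\Delta=\sum_{i\in I}w_i^2\mathbb 1_\Delta(Y_i)$. Symmetrization, Proposition 1(3) and the bound $\theta|w_i|\le16$ give
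$$\mathbb E^\theta e^{2\theta R}\le C\,\mathbb E^\theta e^{C\theta^2V_\Delta}\le C\exp\big(C\theta^2\bar P(\Delta)\big)\le C .$$
If $\kappa>1/16$, then (11) follows from (12) and $Q\le1$.

*Step 4: the factor $1/t$.* Suppose $\kappa\le1/16$. Consider the indices $i\in I$ with $|b_i|\le1/2$ and $P_i(\Delta)\le1/8$. Their total squared weight is at least $1-4\kappa-8q/m\ge1/2$. For each of them, $\mathbb P^\theta[Y_i\in B\,|\,Y_i\notin\Delta]\in[c,1-c]$.

On $\{V_\Delta\le1/4\}$, the conditional variance of $Z$ is therefore at least $c$. Its summands are bounded by $16/\theta$, so the Berry–Esseen theorem gives $Q\le C/t$ on this event. Also $\mathbb P^\theta[V_\Delta>1/4]\le C/t^2$ by Markov's inequality. Hence $\mathbb E^\theta Q^2\le C/t^2$, and (11) follows from (12) by the Cauchy–Schwarz inequality. $\square$

### 3.3. Finite-sample bias and deviation of $\pi_n$

For $q=1$, let $\eta^+(z)$ and $\eta^-(z)$ be the smallest numbers in $[0,1]$ such that
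$$-\eta^-(z)\,\pi(y|x)\le\pi(y|z)-\pi(y|x)\le\eta^+(z)\big(1-\pi(y|x)\big)\qquad\text{for all }y\in\mathcal Y .$$
They always exist, and $\mathcal Y=\mathbb R$ is allowed. We can now state the main result.

**Theorem 1.** Let the law of $(X,Y)$, the sample size, the stepsizes in $(0,1]$ and the bandwidths be arbitrary. Write $\mathbb P_X$ for probability given $X_1,\dots,X_n$. On $\{f_n\ne0\}$, the following hold for every $t\ge0$.

1. If $q=1$ and $\mathbf K\ge0$, then for each choice of sign,
$$\mathbb P_X\Big[\sup_{y\in\mathcal Y}\pm\big(\pi_n(y|x)-\pi(y|x)\big)>2\sum_kp_k\eta^\pm(X_k)+t\sqrt{v_n}\Big]\le e^{-2t^2}.\tag{13}$$
2. For every $q$ and every kernel,
$$\mathbb P_X\big[\|G_n\|>t\big]\le C_q(1+t)^{2(q-1)}e^{-2t^2}.\tag{14}$$
3. If $q=1$ and $\mathbf K\ge0$, then
$$\mathbb P_X\big[\|G_n\|>(1+\varepsilon_n)t\big]\le2e^{-2t^2},\qquad\varepsilon_n=\frac{C'}{\log(e/\delta_n)},\tag{15}$$
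where $C'$ is a universal constant and $\varepsilon_n=0$ if $\delta_n=0$.

*Proof.* Given the covariates, the weights are fixed and the $Y_k$ are independent with laws $\pi(\cdot|X_k)$. Thus (13) is Proposition 3, and (14) is Proposition 4.

For (15), couple each $Y_k$, independently over $k$, with a variable $Y_k'$ of conditional law $\pi(\cdot|x)$ such that $\mathbb P_X[Y_k\ne Y_k']=\delta(X_k)$. Let $G_n'$ be the centred process built from the $Y_k'$ with the same weights. For any $q$, symmetrization and Proposition 1(3) give
$$\mathbb E_X\|G_n-G_n'\|\le C_q\sqrt{\delta_n}.\tag{16}$$
For $q=1$, (6) gives $\mathbb P_X[\|G_n'\|>t]\le2e^{-2t^2}$. This settles the case $\delta_n=0$.

Otherwise put $\Lambda=\log(e/\delta_n)\ge1$. We may assume $2t^2\ge\log2$. If $2t^2>\Lambda/4$, then (14) bounds the left side of (15) by $C_1e^{-C'/2}e^{-2t^2}$, which suffices for large $C'$. If $2t^2\le\Lambda/4$, then (16) and Markov's inequality bound it by
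$$2e^{-2t^2(1+\varepsilon_n/2)^2}+\frac{C\sqrt{\delta_n}}{\varepsilon_nt}\le2e^{-2t^2}\Big(2^{-\varepsilon_n}+\frac{C''\Lambda e^{-\Lambda/4}}{C'}\Big),$$
where $C''$ does not depend on $C'$. For $C'\ge1$ we have $2^{-\varepsilon_n}\le1-1/(2\Lambda)$. Since $\Lambda^2e^{-\Lambda/4}$ is bounded, the last factor is at most $1$ for large $C'$. $\square$

### 3.4. Asymptotic bias, variance and weak convergence of $\pi_n$

Put $s_n=(\gamma_nh_n^{-d})^{1/2}$, $r_n=h_n^2+s_n$ and $g_y=(\pi(y|\cdot)-\pi(y|x))f_X$. Define
$$m(y)=\frac{\int z^{\top}\nabla^2g_y(x)z\;\mathbf K(z)dz}{2(1-2a\xi)f_X(x)}\quad\text{if }a\le\frac\alpha{d+4},$$
$$\varsigma^2=\frac{R(\mathbf K)}{(2-(\alpha-ad)\xi)f_X(x)}\quad\text{if }a\ge\frac\alpha{d+4},$$
and set each to zero otherwise.

**Theorem 2.** Let $(A_1)$–$(A_4)$ hold.

1. For every $p<\infty$,
$$\pi_n(y|x)-\pi(y|x)=h_n^2m(y)+\varsigma s_nG_n(y)+R_n(y),\qquad\big\|\sup\nolimits_{\mathcal Y}|R_n|\big\|_p=o(r_n).\tag{17}$$
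Moreover, uniformly on $\mathcal Y$,
$$\mathbb E[\pi_n(y|x)]-\pi(y|x)=h_n^2m(y)+o(r_n),$$
$$Var[\pi_n(y|x)]=\varsigma^2s_n^2\,\pi(y|x)\big(1-\pi(y|x)\big)+o(r_n^2).$$
2. If $a\ge\alpha/(d+4)$, then $G_n$ converges weakly in $\ell^\infty(\mathbb R^q)$ to the Brownian bridge $\mathbb G$ associated with $\pi(\cdot|x)$. In addition, $\mathbb Ee^{c\|G_n\|^2}\to\mathbb Ee^{c\|\mathbb G\|^2}$ for every $c<2$.

*Proof.* Let $\rho_n=s_n$ if $a\ge\alpha/(d+4)$, and $\rho_n=h_n^2$ otherwise. By $(A_2)$ there is $\epsilon>0$ such that $s_k\le Ck^{-\epsilon}$ and $(1-\gamma_j)\rho_{j-1}/\rho_j\le1-\epsilon/j$ for large $j$. Hence
$$0\le V_k\le C\,\Pi_{k,n}s_k^2\le C\rho_n(k/n)^\epsilon s_k\le C\rho_nn^{-\epsilon}.\tag{18}$$
Let $N_n(y)=\sum_kV_k(\pi(y|X_k)-\pi(y|x))$. Dominated convergence, Taylor's formula and Lemma 1 give
$$\mathbb Ef_n\to f_X(x),\qquad\frac{\mathbb ES_n}{\rho_n^2}\to\varsigma^2f_X(x)^2,\qquad\mathbb E\sum_kV_k^2\delta(X_k)=o(\rho_n^2),\tag{19}$$
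and, uniformly on $\mathcal Y$,
$$\mathbb EN_n(y)=f_X(x)m(y)h_n^2+o(r_n).$$

By (18) and Rosenthal's inequality, $S_n/\rho_n^2\to\varsigma^2f_X(x)^2$ in every $L^p$. Symmetrization then gives $\|f_n-\mathbb Ef_n\|_p=O(\rho_n)$. So the complement of $\Omega_n=\{f_n\ge f_X(x)/2\}$ has probability $O(\rho_n^p)$ for every $p$.

With the coupling used for (16), we have $N_n(y)=\mathbb E_X\sum_kV_k(\mathbb 1_{\{Y_k\le y\}}-\mathbb 1_{\{Y_k'\le y\}})$. Jensen's inequality, symmetrization and Proposition 1(3) yield
$$\big\|\sup\nolimits_y|N_n-\mathbb EN_n|\big\|_p\le C\Big\|\Big(\sum_kV_k^2\mathbb 1_{\{Y_k\ne Y_k'\}}\Big)^{1/2}\Big\|_p=o(\rho_n).$$
Indeed, the variable on the right is $o(\rho_n)$ in $L^2$ by (19), and it is $O(\rho_n)$ in every $L^p$.

On $\Omega_n$ we have $\pi_n-\pi=(N_n+\sqrt{S_n}\,G_n)/f_n$. The variable $\mathbb 1_{\Omega_n}/f_n$ is bounded and tends to $1/f_X(x)$ in probability. Off $\Omega_n$ we have $|R_n|\le C(1+\|G_n\|)$, because $0\le\pi_n\le1$. All moments of $\|G_n\|$ are bounded by (14), so Hölder's inequality proves (17).

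Since $\mathbb EG_n=0$, the bias formula follows. So does the variance formula when $\varsigma=0$.

When $\varsigma>0$, (18) and (19) show that $\delta_n\to0$ and $\max_kp_k^2/v_n\to0$ in probability. The conditional variance of $G_n(y)$ is within $\delta_n$ of $\pi(y|x)(1-\pi(y|x))$, which gives the variance formula.

A weighted empirical process of identically distributed variables, indexed by orthants, converges to the corresponding bridge when the squared weights sum to one and the largest weight tends to zero [23, Section 2.11]. We apply this to $G_n'$ conditionally on the covariates, and pass to $G_n$ by (16). Finally, (14) makes $e^{c\|G_n\|^2}$ uniformly integrable for $c<2$. $\square$

**Remark 2.** For a single point $y$, part 1 gives the four formulas of [19, Theorem 1] for nonnegative kernels, provided $h_n^2\asymp s_n$ in the boundary case $a=\alpha/(d+4)$. The proof also controls the random denominator, which is needed to pass from the linearization used in [19] to the moments of $\pi_n$.

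**Remark 3.** Let $Y$ be uniform on $[0,1]^q$ and independent of $X$, in the setting of part 2. For $q=1$ and $\mathcal Y=\mathbb R$, the bias term in (13) vanishes and the probability tends to $e^{-2t^2}$ for each $t>0$. For general $q$, Adler and Brown [1] show that $\mathbb P[\sup\mathbb G>t]\ge c\,t^{2(q-1)}e^{-2t^2}$ for large $t$. Hence neither the exponent nor the power in (14) can be improved.

### 3.5. Confidence bands

For an even kernel, the finite-sample bias term can be made of second order, as in the asymptotic formula. Suppose $X$ has a density and that, whenever the denominator is positive,
$$\left|\frac{g_y(x+z)+g_y(x-z)}{f_X(x+z)+f_X(x-z)}\right|\le L|z|^2,\qquad y\in\mathcal Y.\tag{20}$$
Such an $L$ exists under $(A_3)$. For small $z$ this follows from Taylor's formula, and the left side never exceeds $1$.

**Corollary 1.** Let $q=1$, let $\mathbf K\ge0$ be even, and let (20) hold. Suppose $\varepsilon\le\pi(y|x)\le1-\varepsilon$ on $\mathcal Y$ for some $\varepsilon>0$. For every $n$ and every $\kappa\in(0,1)$, given $f_n>0$, with probability at least $1-\kappa$,
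$$\sup_{y\in\mathcal Y}|\pi_n(y|x)-\pi(y|x)|\le\sqrt{\frac{v_n}2\log\frac2\kappa}+\frac{2L}\varepsilon\sum_kp_k|X_k-x|^2 .$$
Under $(A_1)$–$(A_4)$, the last term is $O_{\mathbb P}(h_n^2)$ if $a\le\alpha/(d+4)$, and $o_{\mathbb P}(s_n)$ otherwise.

*Proof.* Condition only on the unordered pairs $\{X_k,2x-X_k\}$, which determine the weights. The $Y_k$ remain independent. By (20), their distribution functions are within $L|X_k-x|^2$ of $\pi(\cdot|x)$ on $\mathcal Y$. Apply Proposition 3 on both sides with $\eta_k=\min\{1,L|X_k-x|^2/\varepsilon\}$.

The last claim follows from $\mathbb E\sum_kV_k|X_k-x|^2\le C\sum_k\Pi_{k,n}\gamma_kh_k^2$ and Lemma 1. $\square$

Given $L$ and $\varepsilon$, both terms of the radius are computed recursively. For $\gamma_n=1/n$ and $h_n\propto n^{-1/(d+4)}$, the choice recommended in [19], the radius is $O_{\mathbb P}(n^{-2/(d+4)})$.

## 4. Properties of the non-recursive estimator

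The Nadaraya–Watson estimator $\widetilde\pi_n$ has weights $\widetilde p_k\propto\mathbf K((x-X_k)/h_n)$ summing to one. Put $\widetilde v_n=\sum_k\widetilde p_k^{\,2}$. The proof of Theorem 1 uses only that the weights are functions of the covariates and sum to one, so it applies unchanged. With a common bandwidth, the band extends to the whole line.

**Proposition 5.** Let $q=1$, let $\mathbf K\ge0$ be even and supported in the unit ball, and let (20) hold with $\mathcal Y=\mathbb R$. Given that the weights are defined, for all $t\ge0$,
$$\mathbb P\Big[\|\widetilde\pi_n(\cdot|x)-\pi(\cdot|x)\|>Lh_n^2+t\sqrt{\widetilde v_n}\Big]\le2e^{-2t^2}.$$

*Proof.* Condition as in Corollary 1 and write $Y_k=F_k^{-1}(U_k)$. If $\widetilde p_k>0$, then
$$\mathbb 1_{\{U_k\le\pi(y|x)-Lh_n^2\}}\le\mathbb 1_{\{Y_k\le y\}}\le\mathbb 1_{\{U_k\le\pi(y|x)+Lh_n^2\}} .$$
Apply (6) to $(U_k)$ and to $(1-U_k)$. $\square$

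## 5. Conclusion

At a fixed covariate value, the error of the recursive CCDF estimator can be bounded uniformly in the response at every sample size. One extra scalar recursion provides the scale. For a real response and a nonnegative kernel, the one-sided tail beyond an explicit bias term is at most that of the Brownian bridge, at every level. In general, the conditionally centred error has the optimal tail order $t^{2(q-1)}e^{-2t^2}$.

We have not computed $C_q$, and we do not claim that the factor $2$ in the bias term of (13) is optimal. We also leave open whether (15) holds with $\varepsilon_n=0$ for arbitrary conditional laws.
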